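# A short convergence proof for a Levenberg–Marquardt method applied to complementarity systems under the Index Error Bound Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fischer and Strasdat studied a constrained Levenberg–Marquardt method for the Fischer–Burmeister reformulation of complementarity systems whose data have locally Lipschitz continuous Jacobians. Under their Index Error Bound Condition, and with the 4/3-th power of the residual as regularization parameter, they proved local convergence with R-order 4/3, even near degenerate and nonisolated solutions. We give a short, self-contained proof of their complete theorem. Its main step splits the Jacobian of the complementarity function into large and small entries, and one quadratic inequality controls both parts. Convergence then follows from a sequence of nested balls. Under the same assumptions, we also show that the iterates converge with a one-step Q-order of at least 10/9.

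2020 *Mathematics Subject Classification.* 65K05, 49M15, 90C33.

*Key words and phrases.* Complementarity system, Fischer–Burmeister function, error bound, Levenberg–Marquardt method, superlinear convergence.

## 1. Introduction

This paper concerns the local behavior of a Levenberg–Marquardt (LM) method for a constrained equation

$$T(z)=0\quad\text{subject to}\quad z\in\Omega \tag{1.1}$$

that represents the complementarity system

$$F(x)=0,\quad a(x)\ge0,\quad b(x)\ge0,\quad a(x)^\top b(x)=0. \tag{1.2}$$

Throughout, $F:\mathbb R^n\to\mathbb R^m$ and $a,b:\mathbb R^n\to\mathbb R^p$ are differentiable and have locally Lipschitz continuous Jacobians. The passage from (1.2) to (1.1) uses slack variables $u,v$ and the Fischer–Burmeister (FB) function [5]

$$\varphi(c,d):=c+d-\sqrt{c^2+d^2},$$

which vanishes exactly if $c,d\ge0$ and $cd=0$. With $z=(x,u,v)$ and $\mathcal N:=\{1,\dots,p\}$, one sets $\Omega:=\mathbb R^n\times\mathbb R^p_+\times\mathbb R^p_+$ and

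$$T(z):=\begin{pmatrix}H(z)\\ \Phi(u,v)\end{pmatrix},\qquad H(z):=\begin{pmatrix}F(x)\\ a(x)-u\\ b(x)-v\end{pmatrix},\qquad \Phi(u,v):=\big(\varphi(u_i,v_i)\big)_{i\in\mathcal N}.$$

Let $\mathcal Z$ be the solution set of (1.1). A solution is *degenerate* if $u_i=v_i=0$ for some $i$, and $T$ is not differentiable at such a point.

Near solutions that are both degenerate and nonisolated, error bound conditions are known to give quadratic convergence of certain Newton-type methods if $\min\{c,d\}$ is used in place of $\varphi$, see [3, 4, 6]. For the FB function, Behling, Fischer, Schönefeld, and Strasdat [1] treated Karush–Kuhn–Tucker systems in which only the multipliers are nonisolated. Fischer and Strasdat [7, Theorem 5.1] removed this restriction. Under their Index Error Bound Condition, they obtained the local R-order $4/3$ for the constrained LM method with regularization parameter $\|T(z)\|^{4/3}$. Our purpose is to simplify their proof, which is the only one we know.

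We keep two ideas of [7]. The LM step is compared with a solution at which both members of some pairs $(u_i,v_i)$ are forced to vanish, at the price of a distance of order $\|T(z)\|^{2/3}$. Also, $\varphi$ is bounded from above by its linearizations. The simplifications are as follows.

- In [7], the variables to be set to zero are found by comparing them with a power of the distance to $\mathcal Z$. The linearization error is then estimated index by index in three cases. We select the variables that have a large coefficient in the Jacobian of $\Phi$. The inequality
$$\alpha c^2+\beta d^2\le2\varphi(c,d)^2\quad\text{for }(\alpha,\beta)\in\partial\varphi(c,d)$$
then bounds both the distance to the comparison solution and the linearization error, without a case analysis.
- The estimates for a step involve only the residual. The error bound for $\mathcal Z$, which [7] obtains from [6], is therefore no longer an input. It is a special case of our construction.
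- The estimates of iterated powers and series behind the convergence framework of [7] are replaced by one inclusion of balls.

Section 2 treats the convergence framework. Section 3 describes the method and the assumption and provides two elementary lemmas. One step of the method is analyzed in Section 4. Section 5 contains the theorem of Fischer and Strasdat and a supplement on the one-step Q-order. No result of the cited papers is used without proof.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\mathcal B(z,r)$ for the closed ball with center $z$ and radius $r\ge 0$, and $\operatorname{dist}[z,S]$ for the distance from $z$ to $S$. Orders of convergence are lower bounds. A sequence with errors $e_k\to0$ has the *$\nu$-step Q-order* $\sigma>1$ if $e_{k+\nu}=O(e_k^\sigma)$, and the *Q-order* $\sigma$ if this holds for $\nu=1$. It has the *R-order* $\sigma$ if its errors are bounded by a null sequence of Q-order $\sigma$.

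## 2. Convergence framework

The following theorem contains [7, Theorem 2.1]. Its proof is a majorant argument of the classical kind, cf. Ortega [10] and Pták [11]. For proximal Newton methods, steps bounded by a power of the residual are summed in a related way in [9, Theorem 2.5]. In this section only, $\Omega$ is an arbitrary closed subset of $\mathbb R^N$.

**Theorem 2.1.** *Let $t:\mathbb R^N\to[0,\infty)$ be continuous, let $z^*\in\Omega$ be a zero of $t$, and let $z^+:\Omega\to\Omega$. Assume that, for some $C\ge1$, $\delta_0>0$, and $\sigma>1$,*

$$\|z^+(z)-z\|\le Ct(z)\quad\text{and}\quad t(z^+(z))\le Ct(z)^\sigma\qquad\text{for all }z\in\mathcal B(z^*,\delta_0)\cap\Omega. \tag{2.1}$$

*Then there is $\varepsilon>0$ such that, for every $z^0\in\mathcal B(z^*,\varepsilon)\cap\Omega$, the iterates $z^{k+1}:=z^+(z^k)$ stay in $\mathcal B(z^*,\delta_0)$, converge with R-order $\sigma$ to a zero $\hat z\in\Omega$ of $t$, and satisfy*

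$$\|z^k-\hat z\|\le2Ct(z^k)\quad\text{for all }k. \tag{2.2}$$

*If also $t(z^k)=O(\|z^k-\hat z\|^\theta)$ for some $\theta>0$, as is the case when $t$ is Hölder continuous with exponent $\theta$ on $\mathcal B(z^*,\delta_0)$, then $\|z^{k+\nu}-\hat z\|=O(\|z^k-\hat z\|^{\theta\sigma^\nu})$ for each fixed $\nu\in\mathbb N$.*

*Proof.* Decrease $\delta_0$ so that $Ct(z)^{\sigma-1}\le1/2$ on $\mathcal B(z^*,\delta_0)$, and put $B_k:=\mathcal B(z^k,2Ct(z^k))$. By continuity of $t$, we have $B_0\subseteq\mathcal B(z^*,\delta_0)$ if $\varepsilon$ is small. Whenever $B_k\subseteq\mathcal B(z^*,\delta_0)$, (2.1) gives $t(z^{k+1})\le t(z^k)/2$ and

$$\|z^{k+1}-z^k\|+2Ct(z^{k+1})\le2Ct(z^k),$$

so that $B_{k+1}\subseteq B_k$. Thus the balls are nested, and their radii tend to zero. Their common point $\hat z$ satisfies (2.2). Hence $z^k\to\hat z$, $\hat z\in\Omega$, and $t(\hat z)=0$.

The R-order follows from (2.2), since $\{t(z^k)\}$ has the Q-order $\sigma$. The last claim follows from $\|z^{k+\nu}-\hat z\|\le2Ct(z^{k+\nu})=O(t(z^k)^{\sigma^\nu})$. □

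## 3. The constrained Levenberg–Marquardt method

We return to (1.1), fix $z^*=(x^*,u^*,v^*)\in\mathcal Z$, and set

$$t(z):=\|T(z)\|^{2/3}.$$

Let $L>0$ be a common Lipschitz constant of $T$ and $H'$ on $\mathcal B(z^*,1)$.

**3.1. The subproblems.** For each $z=(x,u,v)$ and $i\in\mathcal N$, let $(\alpha_i,\beta_i)$ be any element of Clarke's generalized gradient $\partial\varphi(u_i,v_i)$. Define

$$D(z):=\begin{pmatrix}0&\operatorname{diag}(\alpha_i)&\operatorname{diag}(\beta_i)\end{pmatrix}\in\mathbb R^{p\times(n+2p)},\qquad G(z):=\begin{pmatrix}H'(z)\\ D(z)\end{pmatrix}.$$

For $z\in\Omega\setminus\mathcal Z$, the new iterate $z^+(z)$ is the unique minimizer over $w\in\Omega$ of the strongly convex function

$$\psi(w,z):=\|T(z)+G(z)(w-z)\|^2+t(z)^2\|w-z\|^2. \tag{3.1}$$

For $z\in\mathcal Z$, we set $z^+(z):=z$. Since $t(z)^2=\|T(z)\|^{4/3}$, this is the iteration of [7, Theorem 5.1].

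**3.2. The Index Error Bound Condition.** For $I,J\subseteq\mathcal N$, let

$$T_{IJ}(z):=\begin{pmatrix}H(z)\\ u_I\\ v_J\end{pmatrix},\qquad\mathcal Z_{IJ}:=\{z\in\Omega\mid T_{IJ}(z)=0\}.$$

The set $\mathcal Z_{IJ}$ is closed, and it is contained in $\mathcal Z$ if $I\cup J=\mathcal N$. The following assumption is that of [7].

**Assumption 1** (Index Error Bound Condition)**.** There are $\omega>0$ and $\delta>0$ such that

$$\omega\operatorname{dist}[z,\mathcal Z_{IJ}]\le\|T_{IJ}(z)\|\quad\text{for all }z\in\mathcal B(z^*,\delta)\cap\Omega$$

whenever $I\cup J=\mathcal N$, $u^*_I=0$, and $v^*_J=0$.

Since $\delta$ may be decreased, we can and do suppose that

$$\delta\le\tfrac14\quad\text{and every positive component of }u^*\text{ and }v^*\text{ exceeds }2\delta. \tag{3.2}$$

**3.3. Basic estimates.** Parts (a) and (b) of the next lemma are standard. Part (c) takes over the role of the bounds $\alpha\le d^2/(2c^2)$ and $\beta\le c^2/(2d^2)$ used in [1, 7].

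**Lemma 3.1.** *For $c,d\in\mathbb R$ and $(\alpha,\beta)\in\partial\varphi(c,d)$, we have*

(a) $\alpha,\beta\ge0$ *and* $\max\{\alpha,\beta\}\ge1/4$,

(b) $\varphi(c,d)=\alpha c+\beta d$, *and* $0\le\varphi(\tilde c,\tilde d)\le\alpha\tilde c+\beta\tilde d$ *for all* $\tilde c,\tilde d\ge0$,

(c) $\alpha c^2+\beta d^2\le2\varphi(c,d)^2$.

*Proof.* Write $s:=\sqrt{c^2+d^2}$ and $\varphi:=c+d-s$. The vector $(1-\alpha,1-\beta)$ is a subgradient of the Euclidean norm at $(c,d)$. Hence it lies in the unit disk, and it equals $(c,d)/s$ if $s>0$. This gives (a), because $2(3/4)^2>1$, and it gives the equality in (b). The inequalities in (b) follow from

$$(1-\alpha)\tilde c+(1-\beta)\tilde d\le\sqrt{\tilde c^2+\tilde d^2}\le\tilde c+\tilde d.$$

For (c), note that $\alpha s=s-c$ and $\beta s=s-d$, also if $s=0$. Thus $c=\varphi+\beta s$ and $d=\varphi+\alpha s$. Expanding the square yields the classical right-triangle identity $\varphi^2=2(s-c)(s-d)=2\alpha\beta s^2$. By (b) and $c+d\le2s$,

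$$\alpha c^2+\beta d^2=\alpha c(\varphi+\beta s)+\beta d(\varphi+\alpha s)=\varphi^2+\alpha\beta s(c+d)\le2\varphi^2.\qquad\square$$

By Lemma 3.1(b), $\Phi(u,v)=D(z)z$. Taylor's formula for $H$ therefore shows that

$$\left\|T(z)+G(z)(w-z)-\begin{pmatrix}H(w)\\ D(z)w\end{pmatrix}\right\|\le L\|w-z\|^2\quad\text{for all }z,w\in\mathcal B(z^*,1). \tag{3.3}$$

The next lemma is the usual comparison argument for LM methods [8, 12], combined with Lemma 3.1(b) as in [7].

**Lemma 3.2.** *Let $z\in\Omega\setminus\mathcal Z$ and $R>0$ satisfy $\mathcal B(z,R)\subseteq\mathcal B(z^*,1)$. If $\psi(w,z)^{1/2}\le t(z)R$ for some $w\in\Omega$, then*

$$\|z^+(z)-z\|\le R\quad\text{and}\quad\|T(z^+(z))\|\le t(z)R+LR^2.$$

*Proof.* Write $z^+=(x^+,u^+,v^+)$ for $z^+(z)$. By minimality, both summands of $\psi(z^+,z)$ are at most $t(z)^2R^2$. In particular, $\|z^+-z\|\le R$. Since $z^+\in\Omega$, Lemma 3.1(b) gives $0\le\Phi(u^+,v^+)\le D(z)z^+$ componentwise. Hence, by (3.3),

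$$\|T(z^+)\|\le\left\|\begin{pmatrix}H(z^+)\\ D(z)z^+\end{pmatrix}\right\|\le\|T(z)+G(z)(z^+-z)\|+LR^2\le t(z)R+LR^2.\qquad\square$$

## 4. Analysis of one Levenberg–Marquardt step

In view of (3.3) and Lemma 3.2, we need a solution $z^\diamond$ near $z$ for which $D(z)z^\diamond$ is small. We obtain it by requiring $z^\diamond$ to vanish in each coordinate where $D(z)$ has an entry of size at least $\tau$.

**Lemma 4.1.** *Suppose that Assumption 1 holds. Let $z\in\mathcal B(z^*,\delta)\cap\Omega$ and $\tau\in(0,1/4]$ be such that $\eta:=\sqrt{2/\tau}\,\|T(z)\|\le\delta$. Then there is $z^\diamond\in\mathcal Z$ with*

$$\|z^\diamond-z\|\le\eta/\omega\quad\text{and}\quad\|D(z)z^\diamond\|\le\tau(\eta+\eta/\omega).$$

*Proof.* Summing Lemma 3.1(c) over $i\in\mathcal N$ gives

$$\|H(z)\|^2+\sum_{i\in\mathcal N}\Big(\frac{\alpha_i}{\tau}u_i^2+\frac{\beta_i}{\tau}v_i^2\Big)\le\frac2\tau\|T(z)\|^2=\eta^2. \tag{4.1}$$

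Let

$$I:=\{i\mid\alpha_i\ge\tau\},\qquad J:=\{i\mid\beta_i\ge\tau\}.$$

Then $I\cup J=\mathcal N$ by Lemma 3.1(a), and $\|T_{IJ}(z)\|\le\eta$ by (4.1). It follows that $\|(u_I^*,v_J^*)\|\le\eta+\delta\le2\delta$, so $u_I^*=0$ and $v_J^*=0$ by (3.2). Assumption 1 now provides $z^\diamond\in\mathcal Z_{IJ}\subseteq\mathcal Z$ with $\|z^\diamond-z\|\le\eta/\omega$.

Let $D_\tau$ arise from $D(z)$ by replacing all entries $\ge\tau$ with zero. Each row and each column of $D_\tau$ has at most one nonzero entry, because $I\cup J=\mathcal N$. Hence $\|D_\tau\|\le\tau$ and, again by (4.1),

$$\|D_\tau z\|^2=\sum_{i\notin I}\alpha_i^2u_i^2+\sum_{i\notin J}\beta_i^2v_i^2\le\tau\sum_{i\in\mathcal N}(\alpha_iu_i^2+\beta_iv_i^2)\le\tau^2\eta^2.$$

Since $u^\diamond_I=0$ and $v^\diamond_J=0$, we have $D(z)z^\diamond=D_\tau z^\diamond=D_\tau z+D_\tau(z^\diamond-z)$, and the second estimate follows. □

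**Theorem 4.2.** *Suppose that Assumption 1 holds. Then there are $C\ge1$ and $\delta_0\in(0,\delta]$ such that every $z\in\mathcal B(z^*,\delta_0)\cap\Omega$ satisfies*

(a) $\|z^+(z)-z\|\le C\|T(z)\|^{2/3}$,

(b) $\|T(z^+(z))\|\le C\|T(z)\|^{4/3}$,

(c) $\operatorname{dist}[z,\mathcal Z]\le C\|T(z)\|$.

*Proof.* Set

$$\kappa:=\sqrt2/\omega,\qquad K:=\sqrt2+2\kappa+L\kappa^2,\qquad C:=K+LK^2,$$

and choose $\delta_0\in(0,\delta]$ so that $Kt(z)\le\delta$ on $\mathcal B(z^*,\delta_0)$. The claims are trivial for $z\in\mathcal Z$. Otherwise, $t:=t(z)$ lies in $(0,1/4]$, and $\mathcal B(z,Kt)\subseteq\mathcal B(z^*,1)$.

Apply Lemma 4.1 with $\tau:=t$. Since $\|T(z)\|=t^{3/2}$, we have $\eta=\sqrt2\,t\le\delta$ and obtain $z^\diamond\in\mathcal Z$ with

$$\|z^\diamond-z\|\le\kappa t\quad\text{and}\quad\|D(z)z^\diamond\|\le(\sqrt2+\kappa)t^2.$$

By (3.1), (3.3), and $H(z^\diamond)=0$,

$$\psi(z^\diamond,z)^{1/2}\le\|D(z)z^\diamond\|+L\|z^\diamond-z\|^2+t\|z^\diamond-z\|\le Kt^2.$$

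Lemma 3.2 with $R:=Kt$ yields (a) and (b).

Lemma 4.1 also applies with $\tau:=1/4$, since this choice does not increase $\eta$. It gives $\operatorname{dist}[z,\mathcal Z]\le2\kappa\|T(z)\|$, which implies (c). □

## 5. Local convergence of the method

We can now prove the theorem of Fischer and Strasdat [7, Theorem 5.1].

**Theorem 5.1.** *Suppose that Assumption 1 holds, and let $z^+$ be the LM mapping of Subsection 3.1, with regularization parameter $\|T(z)\|^{4/3}$. Then there is $\varepsilon>0$ such that, for every $z^0\in\mathcal B(z^*,\varepsilon)\cap\Omega$, the iterates $z^{k+1}:=z^+(z^k)$ have a limit $\hat z\in\mathcal Z$. Moreover,*

(a) *$\{z^k\}$ has the R-order $4/3$,*

(b) *$\{z^k\}$ has the $\nu$-step Q-order $(2/3)(4/3)^\nu$ for each integer $\nu\ge2$,*

(c) *$\{\|T(z^k)\|\}$ and $\{\operatorname{dist}[z^k,\mathcal Z]\}$ tend to zero with Q-order $4/3$.*

*Proof.* On $\mathcal B(z^*,\delta_0)\cap\Omega$, Theorem 4.2 gives

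$$\|z^+(z)-z\|\le Ct(z)\quad\text{and}\quad t(z^+(z))\le(Ct(z)^2)^{2/3}\le Ct(z)^{4/3}.$$

By Theorem 2.1 with $\sigma=4/3$, there is $\varepsilon>0$ for which the iterates stay in $\mathcal B(z^*,\delta_0)$ and converge to some $\hat z\in\mathcal Z$, and (a) holds.

A point of $\mathcal Z$ nearest to $z^k$ lies in $\mathcal B(z^*,2\delta_0)\subseteq\mathcal B(z^*,1)$. Theorem 4.2(c) and the Lipschitz continuity of $T$ thus imply

$$C^{-1}\operatorname{dist}[z^k,\mathcal Z]\le\|T(z^k)\|\le L\operatorname{dist}[z^k,\mathcal Z]\le L\|z^k-\hat z\|. \tag{5.1}$$

Hence the last part of Theorem 2.1 applies with $\theta=2/3$ and gives (b). Assertion (c) follows from Theorem 4.2(b) and (5.1). □

This completes the proof of the main theorem. Its part (b) excludes $\nu=1$, where the exponent would be $8/9$. Once the limit $\hat z$ is known to exist, it can itself serve as the comparison point in Lemma 3.2, and this gives the following supplement.

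**Proposition 5.2.** *In the setting of Theorem 5.1, $\{z^k\}$ has the $\nu$-step Q-order $(5/6)(4/3)^\nu$ for each integer $\nu\ge1$. In particular, it has the Q-order $10/9$.*

*Proof.* We may assume that no iterate lies in $\mathcal Z$, since otherwise the sequence is eventually constant. Put $e_k:=\|z^k-\hat z\|$ and $t_k:=t(z^k)$. By (2.2) and (5.1), $e_k=O(t_k)$ and $t_k=O(e_k^{2/3})$.

There is $M>0$ with $\hat u_i\le M(u_i^k)^2$ and $\hat v_i\le M(v_i^k)^2$ for all $i$ and all large $k$. This is trivial for the vanishing components of $\hat u,\hat v$ and follows from $z^k\to\hat z$ for the others. Lemma 3.1(a), (c) and (5.1) therefore give

$$\|D(z^k)\hat z\|\le2M\|T(z^k)\|^2=O(e_k^2).$$

By (3.3), $\psi(\hat z,z^k)^{1/2}=O(e_k^2+t_ke_k)=O(t_ke_k)$. For large $k$, Lemma 3.2 applies with $R$ equal to a fixed multiple of $e_k$ and yields

$$\|T(z^{k+1})\|=O(t_ke_k+e_k^2)=O(e_k^{5/3}).$$

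Thus $t_{k+1}=O(e_k^{10/9})$. By (2.2) and (2.1),

$$e_{k+\nu}=O(t_{k+\nu})=O\Big(t_{k+1}^{(4/3)^{\nu-1}}\Big)=O\Big(e_k^{(5/6)(4/3)^\nu}\Big).\qquad\square$$

## 6. Final remarks

Lemma 4.1 explains the exponent $4/3$. With the regularization parameter $\tau^2$, the comparison solution contributes terms of order $\tau\eta$ and $\eta^2$ to $\psi^{1/2}$, where $\eta$ is of order $\|T(z)\|/\sqrt\tau$. These terms balance when $\tau^3$ is of order $\|T(z)\|^2$. We have treated only this choice, which is the one in [7, Theorem 5.1]. Single-step estimates for other exponents are given in [7, Section 4]. We do not claim that the orders in Section 5 are optimal.

The constant $C$ in Theorem 4.2 depends only on $L$ and $\omega$, whereas its counterpart in [7] also involves the number $p$ of complementarity conditions.

Thresholds on the entries of the FB Jacobian are familiar from active-set semismooth algorithms, where they reduce the size of the linear systems, see [2]. Here the threshold occurs only in the proof and does not affect the method.
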